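# A short convergence proof for inexact proximal Newton methods with self-concordant functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Andersen, and Vandenberghe analyzed the proximal Newton method for the sum of a nondegenerate self-concordant function and a closed convex function, with steps accepted by a relative residual test. We give a short proof of their local convergence theorem, with the same hypotheses and constants, starting from the definition of self-concordance. An exchange of a linear term between the two functions removes the nonsmooth one from the argument, and what remains is one application of Taylor's theorem to a scalar function. The integral form of the remainder gives a sharper bound. The same exchange leads to brief proofs of their other three theorems, on suboptimality, damped steps, and backtracking.

**Keywords** Proximal Newton method, self-concordance, inexact steps, Newton decrement

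## 1 Introduction

Consider the problem

$$\text{minimize}\quad f(x)=g(x)+h(x),\tag{1}$$

where $g$ is self-concordant with positive definite Hessian, and $h$ is closed and convex. The *proximal Newton step* at $x\in\mathbf{dom}\,g$ is the solution $v$ of $0\in\nabla g(x)+\nabla^2g(x)v+\partial h(x+v)$. This inclusion is usually solved only approximately. For $\theta\in(0,1]$, we call $v$ a *$\theta$-accurate step* at $x$ if there is a residual $r$ with

$$r\in\nabla g(x)+\nabla^2g(x)v+\partial h(x+v),\qquad \|r\|_{x*}\le(1-\theta)\|v\|_x.\tag{2}$$

Here $\|v\|_x=(v^T\nabla^2g(x)v)^{1/2}$, and $\|\cdot\|_{x*}$ is the dual norm. The inclusion implies that $x+v\in\mathbf{dom}\,h$.

The main result of Li, Andersen, and Vandenberghe [4, theorem 2] compares two successive steps. If $v$ is $\theta$-accurate at $x$ with $\lambda=\|v\|_x<1$, and $v^+$ is $\theta^+$-accurate at $x^+=x+v$, then

$$\|v^+\|_{x^+}\le\frac{\lambda}{\theta^+(1-\lambda)}\left(1-\theta+\frac{\lambda}{1-\lambda}\right).\tag{3}$$

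The linear, superlinear, and quadratic local rates of the method all follow from this inequality.

For $h=0$ and exact steps, (3) is the classical estimate of the Newton decrement [8, theorem 4.1.14]. Exact steps with general $h$ were studied by Tran-Dinh, Kyrillidis, and Cevher [12]. Lu [5] uses the test (2) with $\theta\ge3/4$ in a damped block method. Later work covers monotone inclusions [13] and inexact oracles [11].

The proof of (3) in [4] is a chain of estimates in the primal and dual norms at $x$ and $x^+$. It relies on two quoted results: a matrix inequality between the Hessians at the two points, and a bound on $\|\nabla g(x^+)-\nabla g(x)-\nabla^2g(x)v\|_{x*}$ from [9]. Bounds of the second kind are normally obtained by integrating a two-sided matrix inequality and then estimating a spectral norm; see [8, theorem 4.1.14] or [2, theorem 2].

Our proof needs neither the gradient bound nor any integration of matrix inequalities. It has two steps.

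- We move a linear term from $h$ to $g$, so that $x^+$ minimizes $h$. The function $h$ then contributes only a sign.
- We expand the scalar function $t\mapsto\nabla g(x+tv)^Tv^+$ to first order. The definition of self-concordance bounds the Lagrange remainder, and we express this bound directly in the norm at $x^+$.

Both steps have antecedents. Working with the subgradient that a step produces at the new point is familiar from composite tensor methods [1]. Differentiating $\nabla g(x+tv)^Tu$ twice is the device used for the smooth damped Newton method in Nemirovski's lecture notes [6, chapter 2]. There the estimates are referred to the norm at $x$, integrated twice, and then transferred to the new point. Referring them to $x^+$ from the start is what allows a single mean value to give the constant in (3).

Section 2 proves the classical facts about $g$ that we need, introduces the exchange, and derives the bounds on the optimum. Section 3 contains the proof of (3) and the analysis of damped steps, and section 4 treats backtracking. Theorems 1–4 are numbered as in [4]. The proof of theorem 2 is the main contribution. The other three rest on the same inequalities as in [4], and are shortened by the exchange. Only elementary calculus and convex analysis are used without proof.

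## 2 Inexact steps for self-concordant functions

Throughout the paper $h$ is a closed convex function on $\mathbf R^n$, and $\mathbf{dom}\,f\ne\emptyset$.

### 2.1 Self-concordance

As in [4], the function $g$ is closed and convex with open domain. It is three times continuously differentiable, its Hessian is positive definite, and

$$\frac{d}{d\alpha}\nabla^2g(x+\alpha u)\Big|_{\alpha=0}\preceq2\|u\|_x\nabla^2g(x)$$

for all $x\in\mathbf{dom}\,g$ and all $u$. Applied to $u$ and $-u$, this says that the third derivative, a symmetric trilinear form, satisfies

$$|D^3g(x)[u,v,v]|\le2\|u\|_x\|v\|_x^2\qquad\text{for all }u,v.\tag{4}$$

We use the functions $\omega(s)=s-\log(1+s)$ and $\omega^*(s)=-s-\log(1-s)$. The power series of $\omega^*$ shows that

$$\omega^*(s)\le\frac{s^2}{2(1-s)}\qquad\text{for }0\le s<1.\tag{5}$$

When $x$ and $v$ are fixed, we write

$$\lambda=\|v\|_x,\qquad x_t=x+tv,\qquad \|\cdot\|_t=\|\cdot\|_{x_t}.$$

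The following lemma and its proof are classical [7; 8, section 4.1].

**Lemma 1** *Let $x\in\mathbf{dom}\,g$ and $v\in\mathbf R^n$. If $t\ge0$ and $t\lambda<1$, then $x_t\in\mathbf{dom}\,g$ and*

$$\omega(t\lambda)\le g(x_t)-g(x)-t\nabla g(x)^Tv\le\omega^*(t\lambda).\tag{6}$$

*The lower bound holds for every $t\ge0$ with $x_t\in\mathbf{dom}\,g$. If $\lambda<1$, then for all $t\in[0,1]$ and all $u$,*

$$\|v\|_t\le\frac{\lambda}{1-t\lambda},\qquad \|u\|_t\le\frac{1-t\lambda}{1-\lambda}\,\|u\|_1.\tag{7}$$

*Proof* We may assume $u,v\ne0$. The values $t\ge0$ with $x_t\in\mathbf{dom}\,g$ form an interval $[0,T)$. On this interval $\frac{d}{dt}\|u\|_t^2=D^3g(x_t)[v,u,u]$, so (4) gives

$$\left|\frac{d}{dt}\log\|u\|_t\right|\le\|v\|_t.\tag{8}$$

For $u=v$ this means $\left|\frac{d}{dt}\|v\|_t^{-1}\right|\le1$. Hence $\|v\|_t\ge\lambda/(1+t\lambda)$, and $\|v\|_t\le\lambda/(1-t\lambda)$ if $t\lambda<1$. Since $\|v\|_t^2$ is the second derivative of $g(x_t)$, two integrations give (6) for $t<T$. If $T\lambda<1$, then $g(x_t)$ stays bounded above as $t\uparrow T$, and closedness gives the contradiction $x_T\in\mathbf{dom}\,g$. Thus $T\ge1/\lambda$.

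Finally, (8) gives $\frac{d}{dt}\log\|u\|_t\ge-\lambda/(1-t\lambda)$ for $t\lambda<1$. So $\|u\|_t/(1-t\lambda)$ is nondecreasing, which is the second inequality in (7). □

### 2.2 Exchange of a linear term

Let $v$ be $\theta$-accurate at $x$, and let $w=r-\nabla g(x)-\nabla^2g(x)v\in\partial h(x+v)$ be the subgradient in (2). Then

$$(\nabla g(x)+w)^Tv=r^Tv-\|v\|_x^2\le-\theta\|v\|_x^2.\tag{9}$$

Now replace $g(y)$ by $g(y)+w^Ty$, and $h(y)$ by $h(y)-w^Ty$. This changes neither $f$ nor the second and third derivatives of $g$. It also leaves the test (2) unchanged, at every point and for every step, because $w$ cancels in the inclusion. The subgradient associated with $v$ becomes zero. When proving any of the theorems below, we may therefore assume that

$$x+v\ \text{ minimizes }h,\qquad \nabla g(x)+\nabla^2g(x)v=r.\tag{10}$$

In that case (9) and the triangle inequality give

$$\nabla g(x)^Tv\le-\theta\lambda^2,\qquad \|\nabla g(x)\|_{x*}\le(2-\theta)\lambda.\tag{11}$$

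### 2.3 Bounds on the optimum

**Theorem 1** *Let $v$ be $\theta$-accurate at $x\in\mathbf{dom}\,g$, and suppose $\kappa=(2-\theta)\lambda<1$. Then $x+v\in\mathbf{dom}\,f$ and*

$$\inf_yf(y)\ge f(x+v)+\theta\lambda^2-\omega^*(\lambda)-\omega^*(\kappa).\tag{12}$$

*Define $\hat\rho=0$ if $\lambda=0$, and otherwise let $\hat\rho$ be the positive root of*

$$\omega(\rho)-\kappa\rho=\max\{0,\ \omega^*(\lambda)-\theta\lambda^2\}.$$

*Every $y$ with $f(y)\le f(x+v)$ satisfies $\|y-x\|_x\le\hat\rho$. Moreover $f$ has a unique minimizer $x^\star$, and $\|x^\star-x\|_x\le\hat\rho$.*

*Proof* Since $\lambda\le\kappa<1$, lemma 1 gives $x+v\in\mathbf{dom}\,f$. Assume (10). Let $y\in\mathbf{dom}\,f$ and $\rho=\|y-x\|_x$. We bound $g(y)$ from below and $g(x+v)$ from above by (6), and use (11):

$$f(y)-f(x+v)\ \ge\ g(y)-g(x+v)\ \ge\ \bigl(\omega(\rho)-\kappa\rho\bigr)-\bigl(\omega^*(\lambda)-\theta\lambda^2\bigr).$$

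The function $\omega(\rho)-\kappa\rho$ has minimum value $-\omega^*(\kappa)$, at $\rho=\kappa/(1-\kappa)$. This proves (12). The same function is strictly convex, vanishes at zero with slope $-\kappa$, and tends to infinity. So $\hat\rho$ is well defined, and $f(y)>f(x+v)$ when $\rho>\hat\rho$. The closed, strictly convex function $f$ thus has a nonempty bounded sublevel set, which contains its unique minimizer. □

## 3 Method with damped stepsize

The first algorithm of [4] can be stated as follows.

> **Algorithm 3.1.** Choose $x\in\mathbf{dom}\,f$, $\eta\in(0,1/4]$, and $\delta\in(0,1)$. Repeat:
>
> 1. Find a $\theta$-accurate step $v$ at $x$, for some $\theta\ge0.9$.
> 2. Stop with output $x+v$ if $\lambda\le1/4$ and $\theta\lambda^2\le\delta$.
> 3. Replace $x$ by $x+v$ if $\lambda<\eta$, and by $x+\theta v/(1+\theta\lambda)$ otherwise.

We start in $\mathbf{dom}\,f$, rather than anywhere in $\mathbf{dom}\,g$ as in [4], because a damped step from outside $\mathbf{dom}\,h$ need not enter that set. The output is $\delta$-suboptimal: for $\theta\ge0.9$ and $\lambda\le1/4$, the inequalities (12) and (5) give

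$$f(x+v)-\inf_yf(y)\le\left(\frac23+\frac{1.21}{1.45}-0.9\right)\lambda^2\le\theta\lambda^2.$$

### 3.1 Local convergence

**Theorem 2 (Unit steps)** *Let $v$ be $\theta$-accurate at $x\in\mathbf{dom}\,g$, with $\lambda=\|v\|_x<1$. Then $x^+=x+v\in\mathbf{dom}\,f$, and every $\theta^+$-accurate step $v^+$ at $x^+$ satisfies*

$$\|v^+\|_{x^+}\le\frac{\lambda}{\theta^+(1-\lambda)}\left(1-\theta+\frac{\lambda}{1-\lambda}\right).$$

*In particular, $\|v^+\|_{x^+}\le(\sqrt2\lambda/\theta^+)(1-\theta+\sqrt2\lambda)$ if $\lambda\le1-1/\sqrt2$.*

*Proof* Lemma 1 gives $x^+\in\mathbf{dom}\,f$. Assume (10), and let $u=v^+\ne0$. Because $x^+$ minimizes $h$, every $w^+\in\partial h(x^++u)$ satisfies $u^Tw^+\ge h(x^++u)-h(x^+)\ge0$. Hence (9), applied at $x^+$, gives

$$\theta^+\|u\|_1^2\le-u^T\nabla g(x^+).$$

The function $\phi(t)=u^T\nabla g(x_t)$ has $\phi(0)+\phi'(0)=u^Tr$ and $\phi''(t)=D^3g(x_t)[u,v,v]$. By Taylor's theorem, there is a $t\in(0,1)$ with

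$$\begin{aligned}
-u^T\nabla g(x^+)&=-u^Tr-\tfrac12D^3g(x_t)[u,v,v]\\
&\le(1-\theta)\lambda\|u\|_0+\|u\|_t\|v\|_t^2\\
&\le\left(\frac{(1-\theta)\lambda}{1-\lambda}+\frac{\lambda^2}{(1-\lambda)(1-t\lambda)}\right)\|u\|_1.
\end{aligned}$$

The second line uses (2) and (4), and the third uses (7). Now use $t\le1$ and divide by $\theta^+\|u\|_1$. The last statement follows from $1/(1-\lambda)\le\sqrt2$. □

*Convergence rates.* In algorithm 3.1, suppose $\lambda<\eta$. Theorem 2 gives

$$\|v^+\|_{x^+}\le\frac{4/3}{0.9}\left(0.1+\frac13\right)\lambda\le0.65\,\lambda.$$

All later steps are therefore unit steps, and $\lambda$ decreases at least linearly. If $\theta\to1$, the ratio $\|v^+\|_{x^+}/\lambda$ tends to zero. With exact steps we have $\|v^+\|_{x^+}\le2\lambda^2$, so that $2\lambda\le2^{-2^k}$ after $k$ further iterations.

*A sharper bound.* The proof shows that $|\phi''(t)|\le2\lambda^2\|u\|_1/((1-\lambda)(1-t\lambda))$ on all of $[0,1]$. If we use the integral remainder $\int_0^1(1-t)\phi''(t)\,dt$, the term $\lambda^2/(1-\lambda)^2$ is replaced by

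$$\frac{2\lambda^2}{1-\lambda}\int_0^1\frac{1-t}{1-t\lambda}\,dt=2\left(\frac{\lambda}{1-\lambda}+\log(1-\lambda)\right).$$

Under the hypotheses of theorem 2, we thus obtain

$$\theta^+\|v^+\|_{x^+}\le(1-\theta)\sigma+2\omega(\sigma),\qquad \sigma=\frac{\lambda}{1-\lambda}.\tag{13}$$

Inequality (3) is the same bound with $\sigma^2$ in place of $2\omega(\sigma)$, and $2\omega(\sigma)<\sigma^2$ for $\sigma>0$. We do not claim that (13) is tight. For $h=0$ and exact steps, Hildebrand [3] characterizes the optimal bound by a boundary value problem.

### 3.2 Global convergence

**Theorem 3 (Damped steps)** *Let $v$ be $\theta$-accurate at $x\in\mathbf{dom}\,f$. If $\alpha\in[0,1]$ and $\alpha\lambda<1$, then*

$$f(x+\alpha v)\le f(x)-\alpha\theta\lambda^2+\omega^*(\alpha\lambda).\tag{14}$$

*For $\hat\alpha=\theta/(1+\theta\lambda)$, this reads $f(x+\hat\alpha v)\le f(x)-\omega(\theta\lambda)$.*

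*Proof* Assume (10). Since $h$ is convex and minimal at $x+v$, we have $h(x+\alpha v)\le h(x)$. By (6) and (11), $g(x+\alpha v)\le g(x)-\alpha\theta\lambda^2+\omega^*(\alpha\lambda)$. The sum of these inequalities is (14), and the last statement follows by substitution. □

Each damped step of algorithm 3.1 lowers $f$ by at least $\omega(0.9\eta)$. If $f$ is bounded below and $x^0$ is the starting point, there are at most $(f(x^0)-\inf f)/\omega(0.9\eta)$ damped steps before the algorithm stops or enters the phase described in section 3.1.

## 4 Method with backtracking

Fix $\beta\in(0,1)$ and $\gamma\in(0,1/2]$, a range that includes the parameters allowed in [4]. Given a $\theta$-accurate step $v$ at $x\in\mathbf{dom}\,f$, the line search selects the first $\alpha$ in the sequence $1,\beta,\beta^2,\ldots$ for which

$$f(x+\alpha v)\le f(x)-\alpha\gamma\theta\lambda^2,\tag{15}$$

where $f=+\infty$ outside its domain. The next iterate is $x+\alpha v$.

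**Theorem 4** *The line search terminates with $\beta\theta/(1+\theta\lambda)<\alpha\le1$. It selects $\alpha=1$ if $\lambda\le\theta(1-\gamma)-1/2$.*

*Proof* By (14) and (5), a stepsize $\alpha\in(0,1]$ with $\alpha\lambda<1$ satisfies (15) whenever

$$\frac{\alpha}{2(1-\alpha\lambda)}\le\theta(1-\gamma).$$

For $\alpha\le\hat\alpha$ the left-hand side is at most $\theta/2$, so every such stepsize is accepted. Hence the search terminates, and either $\alpha=1$ or the rejected value $\alpha/\beta$ exceeds $\hat\alpha$. In both cases $\alpha>\beta\hat\alpha$. If $\lambda\le\theta(1-\gamma)-1/2$, then $\lambda\le1/2$, and therefore $1/(2(1-\lambda))\le1/2+\lambda\le\theta(1-\gamma)$. So $\alpha=1$ is accepted. □

Suppose $f$ is bounded below and $\theta\ge\theta_{\min}>0$ at all iterations. Each iteration lowers $f$ by at least $\beta\gamma\theta_{\min}^2\lambda^2/(1+\theta_{\min}\lambda)$, so $\lambda\to0$. If in addition $\theta_{\min}(1-\gamma)>1/2$, then all stepsizes are eventually equal to one. Theorem 2 then gives linear convergence of $\lambda$, with asymptotic ratio at most $(1-\theta_{\min})/\theta_{\min}<1$. The convergence is superlinear if $\theta\to1$, and quadratic for exact steps.

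## 5 Conclusion

After an exchange of a linear term, an inexact proximal Newton step ends at a minimizer of the nonsmooth function. Each convergence estimate of [4] then reduces to a statement about the self-concordant function on a line. For the local estimate (3), that statement is Taylor's theorem for one component of the gradient, combined with the two scalar inequalities (7). The same calculation with the integral remainder gives the sharper bound (13).
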